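# Strongly Monotone Lipschitz Equations in General Norms: the Deterministic Worst-Case Complexity is Quadratic in the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Hilbert space, $O(\kappa\log(1/\varepsilon))$ evaluations locate the zero of a strongly monotone Lipschitz operator with condition number $\kappa$ to relative accuracy $\varepsilon$. We determine what replaces this bound when the operator is defined on a whole Banach space and everything is measured in the norm of that space. For deterministic methods, $\kappa\ge6$ and $\varepsilon\le1/2$, the worst case over all spaces is $\Theta(\kappa^2\log(1/\varepsilon))$. The lower bound holds for affine operators, and an averaged form of the method of Marques Alves and Svaiter attains it. In the worst case over dimensions and up to logarithmic factors, halving the error costs $\kappa^{\min\{p/2,2\}}$ evaluations in $\ell_p(\ell_2)$ for $2\le p\le\infty$, and $\kappa^{p/2}$ evaluations in $\ell_p$ for $2\le p\le3$.

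**Keywords** Strongly monotone operators · Oracle complexity · Non-Euclidean norms · Hybrid proximal extragradient method · Lower bounds

**Mathematics Subject Classification** 47H05 · 47J25 · 90C60 · 65K15 · 46B03

## 1 Introduction

Equations and inclusions with an $\eta$-strongly monotone, $L$-Lipschitz operator are the basic well-posed problems of monotone operator theory. Their difficulty is measured by the condition number $\kappa=L/\eta$. In a Hilbert space, the forward-backward iteration reaches relative accuracy $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps. Nesterov and Scrimali [1] obtained a bound linear in $\kappa$ for variational inequalities. Marques Alves and Svaiter [2] obtained one for inclusions, by adapting the hybrid proximal extragradient method [3] and Tseng's method [4] to strong monotonicity. The order $\kappa\log(1/\varepsilon)$ is optimal in Hilbert spaces [5].

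The hypothesis B.1 of [2], which defines $\eta$ and $L$, involves only a norm and a duality pairing. The same is true of the resulting bound [2, Proposition 4.2]. The algorithm, on the other hand, uses the inner product, since it minimizes the sum of two squared distances by taking a convex combination. We ask whether the bound survives without an inner product. For gradients of convex functions it does, as steepest descent needs $O(\kappa\log(\kappa/\varepsilon))$ steps in every norm.

The non-Euclidean results known to us leave this question open. The prox-method of Nemirovski [6] can be restarted, at the price of a factor that depends on the geometry. Kotsalis, Lan and Li [7] and Cohen, Sidford and Tian [8] obtain bounds linear in a condition number, but they assume strong monotonicity relative to a Bregman distance. Nemirovski and Yudin [9], Guzmán and Nemirovski [10], and Diakonikolas and Guzmán [11] prove lower bounds in $\ell_p$ norms. These concern minimization, where steepest descent rules out any exponent of $\kappa$ above one. We know of no earlier lower bound for our problem with a larger exponent, in any norm.

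We show that the answer is negative and find the correct order for deterministic methods. Consider the spaces within Banach–Mazur distance $\sqrt\Delta$ of a Hilbert space, where $1\le\Delta\le\kappa$. For $\kappa\ge6$ and $\varepsilon\le1/2$, the worst-case number of evaluations over these spaces is
$$\Theta\big(\kappa\,\Delta\log(1/\varepsilon)\big).$$
Every space on which such an operator is globally defined is covered by $\Delta=\kappa$. The worst case over all norms is therefore $\Theta(\kappa^2\log(1/\varepsilon))$. The upper bound is a short modification of the analysis in [2], and our main contribution is the lower bound. Its norm is a supremum over the branches of a tree, an idea going back to James [12]. Along each branch we use a fractional Sobolev norm in which truncations are bounded, as in Babenko's conditional basis [13].

The same loss occurs in familiar finite-dimensional spaces. Up to logarithms, the exponent of $\kappa$ is $\min\{p/2,2\}$ for the mixed norms $\ell_p(\ell_2)$ with $p\ge2$, and it is $p/2$ for $\ell_p$ with $2\le p\le3$. In particular, the exponent is 2 for the maximum of Euclidean block norms, a natural measure of error in games with many players.

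Section 2 defines the oracle model and collects three tools. Section 3 proves the upper bound and Section 4 the matching lower bound. Section 5 treats $\ell_p$ and mixed norms, and Section 6 lists what remains open.

## 2 Basic Concepts and Notation

Let $(X,\|\cdot\|)$ be a real Banach space with dual $(X^*,\|\cdot\|_*)$. We consider operators $F:X\to X^*$ such that, for some $0<\eta\le L$ and all $x,x'\in X$,
$$\langle F(x)-F(x'),x-x'\rangle\ge\eta\|x-x'\|^2,\qquad \|F(x)-F(x')\|_*\le L\|x-x'\|. \tag{1}$$
We put $\kappa=L/\eta$. The class of operators satisfying (1) with $\eta=1$ and $L=\kappa$ is denoted by $\mathcal F(X,\kappa)$. Logarithms are natural unless a base is shown.

The symbol $|\cdot|$, applied to vectors, always denotes a norm induced by an inner product. We call $X$ *$\Delta$-Hilbertian* if it has such a norm with
$$\|x\|^2\le|x|^2\le\Delta\|x\|^2\qquad\forall x\in X. \tag{2}$$
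We then identify $X^*$ with $X$ through the inner product, so that $|v|\le\|v\|_*$. The following observation is of a known type; see [14] for linear operators.

**Proposition 2.1** *If $\mathcal F(X,\kappa)$ is nonempty, then $X$ is $\kappa$-Hilbertian.*

*Proof* Take $F\in\mathcal F(X,\kappa)$ and a finite-dimensional subspace $E$. The map $E\ni x\mapsto F(x)|_E\in E^*$ is Lipschitz, so it has a derivative $T$ at some point. By (1), the quadratic form $q_E(h)=\langle Th,h\rangle$ lies between $\|h\|^2$ and $\kappa\|h\|^2$.

Put $q_E(h)=\|h\|^2$ for $h\notin E$. The net $(q_E)$, directed by inclusion, has a cluster point $q$ in the compact product $\prod_{h\in X}[\|h\|^2,\kappa\|h\|^2]$. The restriction of $q$ to every finite-dimensional subspace is a quadratic form, so $|h|=\sqrt{q(h)}$ is the required norm. □

Each $F\in\mathcal F(X,\kappa)$ is thus strongly monotone and Lipschitz on a Hilbert space, and so has a unique zero $x^*$.

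A *deterministic method with $N$ evaluations* produces points $z_1,\dots,z_{N+1}$, where $z_k$ is an arbitrary function of $F(z_1),\dots,F(z_{k-1})$. Its output is $z_{N+1}$. The method may depend on the space, the norm and $\kappa$, and only evaluations of $F$ are counted. We denote by $\mathcal N(X,\kappa,\varepsilon)$ the least $N$ for which some method guarantees
$$\|z_{N+1}-x^*\|\le\varepsilon\|x^*\|\qquad\forall F\in\mathcal F(X,\kappa).$$
This number is zero if the class is empty. The origin plays the role of the initial point. Since the class is invariant under translations, restarting gives
$$\mathcal N(X,\kappa,2^{-j})\le j\,\mathcal N(X,\kappa,1/2). \tag{3}$$

Let $E$ be $\ell_2$ or $\mathbb R^n$, with standard basis $e_1,e_2,\dots$. A map $H:E\to E$ is a *zero-chain* if, for every $k\ge1$,
$$\xi_j=0\ \ \forall j\ge k\quad\Longrightarrow\quad H(\xi)_j=0\ \ \forall j>k.$$
Given $c>0$ and orthonormal vectors $u_k$ in a Hilbert space, put $U\xi=\sum_k\xi_ku_k$ and
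$$F_U(x)=UH(U^*x)+c\,(x-UU^*x). \tag{4}$$
The next lemma is the usual resisting oracle [9, 15].

**Lemma 2.1** *Fix a zero-chain $H$, a constant $c>0$ and a deterministic method with $N$ evaluations. One can construct $z_1,u_1,z_2,u_2,\dots$ in this order, with $z_k=z_{N+1}$ for $k>N+1$, so that:*

*(a) $u_k$ may be any unit vector orthogonal to $z_1,\dots,z_k,u_1,\dots,u_{k-1}$;*

*(b) $z_1,\dots,z_{N+1}$ are the points produced by the method on $F_U$.*

*If $H(\xi^*)=0$, then $x^*=U\xi^*$ is a zero of $F_U$ and*
$$|z_{N+1}-x^*|^2\ge\sum_{k>N}(\xi_k^*)^2. \tag{5}$$

*Proof* Under (a), the coordinates of $U^*z_k$ vanish from the $k$th on. Hence those of $H(U^*z_k)$ vanish after the $k$th. The value $F_U(z_k)$ is therefore determined by $z_k,u_1,\dots,u_k$, whatever the later choices are. Passing this value to the method defines $z_{k+1}$. Inequality (5) holds because $z_{N+1}\perp u_k$ for $k>N$. □

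Let $S$ be the shift $Se_k=e_{k+1}$ on $\ell_2$. Let $Q_k$ be the projection onto the first $k$ coordinates, and let $\mathbf 1_k=e_1+\dots+e_k$. For $0\le\alpha\le1/2$, the absolutely convergent binomial series defines
$$\Phi=(I-S^*)^\alpha,\qquad [\xi]=\langle\Phi\xi,\xi\rangle^{1/2}. \tag{6}$$
The range of each $Q_k$ is invariant under $\Phi$. In particular, $\Phi$ is a zero-chain.

**Lemma 2.2** *The function $[\cdot]$ is a norm. For $\xi,\zeta\in\ell_2$ and $j,k\ge1$:*

*(a) $|\Phi\xi|\le\sqrt2\,|\xi|$ and $|\langle\Phi\xi,\zeta\rangle|\le\sqrt2\,[\xi][\zeta]$;*

*(b) $[Q_k\xi]\le\sqrt2\,[\xi]$;*

*(c) $|\langle(I-S^j)\xi,\zeta\rangle|\le2^{3/2-\alpha}j^\alpha[\xi][\zeta]$ and $|\xi-S^j\xi|^2\le6j^\alpha[\xi]^2$;*

*(d) $[\mathbf 1_k]^2\le5k^{1-\alpha}$.*

*Proof* Put $\hat\xi(t)=\sum_k\xi_ke^{ikt}$ and $\phi(t)=(1-e^{-it})^\alpha$. By Parseval's identity,
$$\langle\Phi\xi,\zeta\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\phi\,\hat\xi\,\overline{\hat\zeta}\,dt,\qquad [\xi]^2=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\phi\,|\hat\xi|^2dt.$$
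We have $|\phi|\le\sqrt2$ and $|\arg\phi|\le\pi/4$, so $|\phi|\le\sqrt2\operatorname{Re}\phi$. Thus $[\cdot]$ is a norm, and (a) follows from the Cauchy–Schwarz inequality.

(b) Since $\Phi Q_k\xi$ lies in the range of $Q_k$, we have $[Q_k\xi]^2=\langle\Phi Q_k\xi,\xi\rangle\le\sqrt2\,[Q_k\xi][\xi]$.

(c) The first bound follows from
$$|1-e^{ijt}|\le\min\{2,\,j|1-e^{it}|\}\le2^{1-\alpha}j^\alpha|\phi(t)|.$$
For the second, use $|\xi-S^j\xi|^2=2\langle(I-S^j)\xi,\xi\rangle$.

(d) We have
$$[\mathbf 1_k]^2\le\frac1\pi\int_0^\infty t^\alpha\min\{k,\pi/t\}^2dt=\frac{2\pi^\alpha}{1-\alpha^2}\,k^{1-\alpha}\le5k^{1-\alpha}.\qquad\square$$

## 3 Solving Strongly Monotone Inclusions in a General Norm

The upper bound allows an additional set-valued term, so we consider
$$0\in F(x)+B(x) \tag{7}$$
under these hypotheses:

A.1) $F:X\to X^*$ satisfies (1);

A.2) $B:X\rightrightarrows X^*$ is maximal monotone;

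A.3) an inner product satisfying (2) has been fixed.

By Proposition 2.1, A.3 can always be met with $\Delta=\kappa$. The inner product is chosen once for the pair $(X,\kappa)$, independently of the unknown operator. Resolvents are taken with respect to it. Problem (7) has a unique solution $x^*$.

> **Algorithm 1:** An averaged forward-backward-forward method
>
> (0) Take $x_0\in X$, and put $\mu=1+1/(\kappa\Delta)$ and $k=1$;
>
> (1) compute
> $$y_k=(I+L^{-1}B)^{-1}\big(x_{k-1}-L^{-1}F(x_{k-1})\big),\qquad x_k=y_k-\frac{F(y_k)-F(x_{k-1})}{\mu L};$$
>
> (2) form $\bar y_k=\sum_{j=1}^k\mu^{j-1}y_j\big/\sum_{j=1}^k\mu^{j-1}$, increase $k$ by one and return to step 1.
>
> **end**

Step 1 is Algorithm 2 of [2] in the norm $|\cdot|$, with modulus $\eta/(2\Delta)$ and $\sigma=\mu^{-1/2}$. It uses only half of the available strong monotonicity. The other half is kept in the original norm and controls the average $\bar y_k$. This avoids an extra term of order $\kappa\Delta\log\Delta$ in the complexity.

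**Proposition 3.1** *Under A.1–A.3, for every $k\ge1$,*
$$\|\bar y_k-x^*\|^2\le\frac{\|x_0-x^*\|^2}{\mu^k-1}.$$

*Proof* Let $v_k=L(x_{k-1}-y_k)+F(y_k)-F(x_{k-1})$. Then $v_k\in F(y_k)+B(y_k)$ and $v_k/L=(x_{k-1}-y_k)-\mu(x_k-y_k)$. Expanding squares around $y_k$ gives
$$\begin{aligned}|x_{k-1}-x^*|^2-\mu|x_k-x^*|^2={}&|x_{k-1}-y_k|^2-\mu|x_k-y_k|^2\\&+\frac2L\langle v_k,y_k-x^*\rangle-(\mu-1)|y_k-x^*|^2.\end{aligned}$$
By (1) and (2), $F$ is $L$-Lipschitz for $|\cdot|$, so the first line on the right is nonnegative. Moreover,
$$\langle v_k,y_k-x^*\rangle\ge\eta\|y_k-x^*\|^2,\qquad(\mu-1)|y_k-x^*|^2\le\kappa^{-1}\|y_k-x^*\|^2.$$
The second line is therefore at least $\kappa^{-1}\|y_k-x^*\|^2$. Multiplying by $\mu^{k-1}$ and summing, we obtain
$$\sum_{j=1}^k\mu^{j-1}\|y_j-x^*\|^2\le\kappa|x_0-x^*|^2\le\kappa\Delta\|x_0-x^*\|^2.$$
The weights add up to $\kappa\Delta(\mu^k-1)$, and $\|\cdot\|^2$ is convex. □

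**Theorem 3.1** *Let $0<\varepsilon\le1/2$ and $\kappa\ge1$.*

*(a) If $X$ is $\Delta$-Hilbertian, then $\mathcal N(X,\kappa,\varepsilon)\le15\,\kappa\Delta\log(1/\varepsilon)$.*

*(b) For every Banach space $X$, $\mathcal N(X,\kappa,\varepsilon)\le15\,\kappa^2\log(1/\varepsilon)$.*

*Proof* Run Algorithm 1 with $B=0$ and $x_0=0$. Since $\log\mu\ge1/(2\kappa\Delta)$ and $1+\varepsilon^{-2}\le\varepsilon^{-3}$, it suffices to perform $\lceil6\kappa\Delta\log(1/\varepsilon)\rceil$ iterations. Each costs two evaluations, which gives (a). Item (b) follows from (a) and Proposition 2.1. □

## 4 A Matching Lower Bound

This section shows that both bounds in Theorem 3.1 are sharp up to an absolute constant. Fix $\kappa\ge6$ and $1\le\Delta\le\kappa$. Take $\alpha=1/2$ in (6), and put
$$\delta=\max\{1/\Delta,\,6/\kappa\},\qquad a=\kappa/16.$$
Note that $\delta\le\min\{1,6/\Delta\}$.

Let $\mathcal T$ be the tree of nonempty finite sequences of positive integers. A *branch* is an infinite sequence $\beta$ of positive integers, and $\beta|k\in\mathcal T$ consists of its first $k$ terms. Define the isometry $U_\beta:\ell_2\to\ell_2(\mathcal T)$ by $U_\beta e_k=e_{\beta|k}$. Let $X$ be $\ell_2(\mathcal T)$ with the norm
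$$\|x\|=\max\Big\{\sqrt\delta\,|x|,\ \tfrac12\sup_\beta\,[U_\beta^*x]\Big\}. \tag{8}$$
By Lemma 2.2(a),
$$\sqrt\delta\,|x|\le\|x\|\le|x|, \tag{9}$$
so $X$ is $\Delta$-Hilbertian. For any linear isometry $U:\ell_2\to\ell_2(\mathcal T)$, set
$$M_U=a\,U(I-S)U^*+\big(U\Phi U^*+I-UU^*\big)+\delta I. \tag{10}$$

The next lemma shows that an operator built on one branch is well conditioned in the norm (8), although that norm involves all the branches.

**Lemma 4.1** *For every branch $\beta$ and all $x,y\in X$,*
$$\langle M_{U_\beta}x,x\rangle\ge\|x\|^2,\qquad|\langle M_{U_\beta}x,y\rangle|\le\tfrac{11}{12}\,\kappa\,\|x\|\|y\|.$$

*Proof* Write $\xi=U_\beta^*x$ and $w=x-U_\beta\xi$. Since $I-S$ is monotone,
$$\langle M_{U_\beta}x,x\rangle\ge[\xi]^2+|w|^2+\delta|x|^2.$$
A different branch $\beta'$ shares its first $k\ge0$ vertices with $\beta$ and no others. Thus $U_{\beta'}^*x=Q_k\xi+U_{\beta'}^*w$, where $Q_0=0$. Lemma 2.2(a,b) gives
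$$[U_{\beta'}^*x]\le\sqrt2\,[\xi]+\sqrt2\,|w|, \tag{11}$$
which also holds for $\beta'=\beta$. Hence $\frac14[U_{\beta'}^*x]^2\le[\xi]^2+|w|^2$ for all $\beta'$, and the first claim follows.

By Lemma 2.2(c) and (8),
$$|\langle(I-S)U_\beta^*x,U_\beta^*y\rangle|\le2\,[U_\beta^*x][U_\beta^*y]\le8\|x\|\|y\|.$$
The sum of the last two terms of (10) has Hilbert operator norm at most $\sqrt2+1$. By (9), the second claim holds with the constant $8a+(\sqrt2+1)/\delta\le11\kappa/12$. □

**Lemma 4.2** *The affine map $H(\xi)=a(I-S)\xi+\Phi\xi+\delta\xi-ae_1$ is a zero-chain. It has a zero $\xi^*=(r^k)_{k\ge1}$, where $0<r<1$ and*
$$\log\frac1r\le\frac{450}{\kappa\Delta},\qquad\|U_\beta\xi^*\|\le\sqrt{2\delta}\,|\xi^*|\quad\text{for every branch }\beta.$$

*Proof* The zero-chain property is immediate. By continuity, there is $r\in\,]0,1[$ such that $t=1/r-1$ satisfies $at=\sqrt{1-r}+\delta$. For $\xi^*=(r^k)$ we have
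$$S\xi^*=\xi^*/r-e_1,\qquad S^*\xi^*=r\xi^*,\qquad\Phi\xi^*=\sqrt{1-r}\,\xi^*.$$
Hence $H(\xi^*)=0$.

Since $\sqrt{1-r}\le\sqrt t\le at/2+1/(2a)$ and $1/\kappa\le\delta/6$,
$$t\le\frac1{a^2}+\frac{2\delta}a=\frac{256}{\kappa^2}+\frac{32\delta}\kappa\le\frac{75\delta}\kappa.$$
This gives $\log(1/r)\le t\le450/(\kappa\Delta)$. It also gives $t\le16\delta^2$, so that $[\xi^*]^2=\sqrt{1-r}\,|\xi^*|^2\le4\delta|\xi^*|^2$. The last claim now follows from (8) and from (11) with $w=0$. □

**Theorem 4.1** *Let $\kappa\ge6$ and $1\le\Delta\le\kappa$. The separable $\Delta$-Hilbertian space defined by (8) satisfies*
$$\mathcal N(X,\kappa,\varepsilon)\ge\frac{\kappa\Delta}{1100}\log\frac1\varepsilon\qquad\text{for all }0<\varepsilon\le1/2.$$
*The bound also applies to methods that are required to succeed only on the affine members of $\mathcal F(X,\kappa)$.*

*Proof* The operator $M_U$ depends Lipschitz continuously on the isometry $U$, in the Hilbert operator norm. By (9), we can fix $0<\tau\le\sqrt\delta/20$ such that, for every branch $\beta$ and every isometry $U$ within distance $\tau$ of $U_\beta$,
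$$|\langle(M_U-M_{U_\beta})x,y\rangle|\le\tfrac1{20}\|x\|\|y\|\qquad\forall x,y\in X.$$
Since $\frac{11}{12}\kappa+\frac1{20}\le\frac{19}{20}\kappa$, Lemma 4.1 shows that for such $U$ the affine operator
$$F(x)=\tfrac{20}{19}\,(M_Ux-a\,Ue_1)$$
belongs to $\mathcal F(X,\kappa)$. It has the form (4), with the zero-chain $\frac{20}{19}H$ and $c=\frac{20}{19}(1+\delta)$.

Take a method with $N$ evaluations and apply Lemma 2.1, building a branch at the same time. Suppose that $\beta|(k-1)$ has been chosen. As $\beta_k\to\infty$, the vectors $e_{\beta|k}$ tend weakly to zero. Their projections onto the finite-dimensional span of $z_1,\dots,z_k,u_1,\dots,u_{k-1}$ therefore tend to zero in norm. For large $\beta_k$, subtracting this projection and normalizing gives an admissible $u_k$ with $|u_k-e_{\beta|k}|\le2^{-k}\tau$. The resulting isometry $U$ is within distance $\tau$ of $U_\beta$.

By Lemma 4.2 and (9), the zero $x^*=U\xi^*$ of $F$ satisfies
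$$\|x^*\|\le(\sqrt{2\delta}+\tau)|\xi^*|\le\tfrac32\sqrt\delta\,|\xi^*|.$$
By (5) and (9),
$$\|z_{N+1}-x^*\|\ge\sqrt\delta\,r^N|\xi^*|\ge\tfrac23\,r^N\|x^*\|.$$
Accuracy $\varepsilon\le1/2$ thus requires $N\log(1/r)\ge\log\frac2{3\varepsilon}\ge0.41\log\frac1\varepsilon$. The bound on $\log(1/r)$ in Lemma 4.2 completes the proof. □

Taking $\Delta=\kappa$ and using Theorem 3.1(b) answers the question of the introduction.

**Corollary 4.1** *For $\kappa\ge6$ and $0<\varepsilon\le1/2$, the supremum over all Banach spaces satisfies*
$$\frac{\kappa^2}{1100}\log\frac1\varepsilon\le\sup_X\mathcal N(X,\kappa,\varepsilon)\le15\,\kappa^2\log\frac1\varepsilon.$$

Each hard operator has condition number at most $\kappa$ in its own Hilbert norm $\langle M_Ux,x\rangle^{1/2}$. Given that norm, the method of [2] would need only $O(\kappa\log(\kappa/\varepsilon))$ evaluations. Theorem 4.1 shows that no deterministic procedure can learn a suitable metric quickly enough to recover this bound.

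## 5 The Case of $\ell_p$ and Mixed Norms

The space $\ell_p^d(\ell_2^m)$ consists of $d$ blocks in $\mathbb R^m$, and its norm is the $\ell_p$ norm of their Euclidean lengths. For $m=1$ it is $\ell_p^d$. We begin with an upper bound, obtained by restarting the prox-method of [6] with a uniformly convex distance.

**Proposition 5.1** *For $2\le p\le4$, $\kappa\ge1$, $0<\varepsilon\le1/2$ and all $d,m$,*
$$\mathcal N(\ell_p^d(\ell_2^m),\kappa,\varepsilon)\le1+2\,\lceil(12\kappa)^{p/2}\rceil\,\lceil\log_2(\kappa/\varepsilon)\rceil.$$

*Proof* Suppose that $\|x_0-x^*\|\le R$. Let $D$ be the Bregman distance of $\omega(x)=\|x-x_0\|^p/p$. By [16, Lemma 4], applied in each block, $D(x,y)\ge c_p\|x-y\|^p$ with $c_p=2^{2-p}/p$. Put $K=\lceil(12\kappa)^{p/2}\rceil$, $\rho=RK^{-1/p}$ and $\lambda=2c_p\rho^{p-2}/\kappa$. Define
$$\nabla\omega(y_k)=\nabla\omega(x_{k-1})-\lambda F(x_{k-1}),\qquad\nabla\omega(x_k)=\nabla\omega(x_{k-1})-\lambda F(y_k).$$
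The three-point identity gives
$$\begin{aligned}\lambda\langle F(y_k),y_k-x^*\rangle={}&D(x^*,x_{k-1})-D(x^*,x_k)\\&+\lambda\langle F(y_k)-F(x_{k-1}),y_k-x_k\rangle-D(x_k,y_k)-D(y_k,x_{k-1}).\end{aligned}$$
With $s=\|y_k-x_{k-1}\|$ and $t=\|y_k-x_k\|$, the second line is at most
$$c_p(\rho^{p-2}s^2-s^p)+c_p(\rho^{p-2}t^2-t^p)\le2c_p\rho^p.$$
Summing over $k\le K$ and using strong monotonicity, we get
$$\frac1K\sum_{k=1}^K\|y_k-x^*\|^2\le\Big(\frac1{2pc_p}+1\Big)\kappa\rho^2\le3\kappa\rho^2\le\frac{R^2}4.$$
The mean of the $y_k$ is thus within $R/2$ of $x^*$. Start from the origin with $R=\|F(0)\|_*$, which lies between $\|x^*\|$ and $\kappa\|x^*\|$, and perform $\lceil\log_2(\kappa/\varepsilon)\rceil$ such rounds. □

For the lower bound, the term $I-S$ in (10) must be replaced, because its norm from $\ell_\infty^n$ to $\ell_1^n$ is of order $n$. The next lemma provides a nonlinear substitute with a polylogarithmic Lipschitz constant. It is related to the smoothing of a maximum used in [10]. Here, however, the regularizing map is not a gradient, and its $k$th component depends only on the coordinates from $k$ on.

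Let $n\ge4$ be a power of two, and define $b\in\mathbb R^n$ by $b_k=5-k/n$.

**Lemma 5.1** *There is a monotone zero-chain $G:\mathbb R^n\to\mathbb R^n$ such that, for all $\xi,\xi'$,*
$$\|G(\xi)\|_1=1,\qquad\|G(\xi)-G(\xi')\|_1\le45\log^2n\,\|\xi-\xi'\|_\infty,\qquad\langle G(\xi),\xi-b\rangle\ge2-\xi_n.$$

*Proof* Let $\Sigma$ be the probability simplex in $\mathbb R^n$. Put $q=1+1/\log n\in\,]1,2[$ and $s=2/q-1\in\,]0,1[$. For $g\in\Sigma$, define
$$R_k=n^{-q}+\sum_{j\ge k}g_j^q,\qquad\Psi(g)_k=g_k^{q-1}R_k^s,\qquad A(g)_k=\sum_{j<k}g_j+\frac{g_k+\Psi(g)_k}2.$$
These maps are continuous, and
$$0\le\Psi(g)_k\le R_k^{1/q}\le\frac1n+\sum_{j\ge k}g_j. \tag{12}$$

We first show that $A$ is strongly monotone for $\|\cdot\|_1$. Suppose that all $g_k>0$. For $h\in\mathbb R^n$, put $w_k=g_k^q/R_k$ and $T_k=\sum_{j\ge k}g_j^{q-1}h_j$, with $T_{n+1}=0$. Differentiation gives
$$\langle\Psi'(g)h,h\rangle=(q-1)\sum_kw_k^{-s}h_k^2+sq\sum_kR_k^{s-1}(T_k-T_{k+1})T_k.$$
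We have $(T_k-T_{k+1})T_k\ge(T_k^2-T_{k+1}^2)/2$, and $R_k^{s-1}$ is positive and nondecreasing in $k$. Summation by parts shows that the second sum is nonnegative.

For the first sum, note that $R_{n+1}=n^{-q}$ and
$$\sum_kw_k=\sum_k\Big(1-\frac{R_{k+1}}{R_k}\Big)\le\log\frac{R_1}{R_{n+1}}\le\log(1+n^q)\le3\log n.$$
Hölder's inequality then gives
$$e^{-2}\|h\|_1^2\le\|h\|_q^2\le\Big(\sum_kw_k\Big)^s\sum_kw_k^{-s}h_k^2\le3\log n\sum_kw_k^{-s}h_k^2.$$
The linear map $A-\Psi/2$ has the quadratic form $\frac12(\sum_kh_k)^2\ge0$. Integrating along segments, passing to the boundary by continuity and using $6e^2\le45$, we obtain
$$\langle A(g)-A(g'),g-g'\rangle\ge\frac{\|g-g'\|_1^2}{45\log^2n}\qquad\forall g,g'\in\Sigma. \tag{13}$$

Define $G(\xi)=-g$, where $g\in\Sigma$ solves the variational inequality
$$\langle A(g)+\xi-b,\ \tilde g-g\rangle\ge0\qquad\forall\tilde g\in\Sigma. \tag{14}$$
A solution exists because $A$ is continuous and $\Sigma$ is compact and convex. It is unique by (13). Clearly $\|G(\xi)\|_1=1$. If $g'$ corresponds to $\xi'$, adding the two variational inequalities gives
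$$\langle G(\xi)-G(\xi'),\xi-\xi'\rangle\ge\langle A(g)-A(g'),g-g'\rangle.$$
With (13), this proves monotonicity and the Lipschitz bound.

Now take $\tilde g=e_n$ in (14). Since $0\le A(g)_k\le2$ by (12),
$$\langle G(\xi),\xi-b\rangle\ge b_n-\xi_n+\langle A(g),g\rangle-A(g)_n\ge2-\xi_n.$$

Finally, suppose that $\xi_j=0$ for $j\ge k$, and that the last index $l$ with $g_l>0$ exceeds $k$. Moving mass from $l$ to $l-1$ in (14) gives $A(g)_{l-1}-A(g)_l\ge b_{l-1}-b_l=1/n$. On the other hand, (12) gives
$$A(g)_{l-1}-A(g)_l=\frac{\Psi(g)_{l-1}-\Psi(g)_l-g_{l-1}-g_l}2\le\frac1{2n}.$$
This contradiction shows that $G$ is a zero-chain. □

Fix $2\le p\le\infty$, put $\gamma=1-2/p$, and take $\alpha=\min\{\gamma,1/2\}$ in (6). Then $1/(1-\alpha)=\min\{p/2,2\}$. If $p\le4$, let $d=n$. Otherwise, let $d$ be the least power of two with $d^\gamma\ge\sqrt n$. In both cases,
$$d=2^J\le n,\qquad n^\alpha\le d^\gamma\le2n^\alpha. \tag{15}$$
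We regard $\mathbb R^n$ as the range of $Q_n$. Split the coordinates of $\xi\in\mathbb R^n$ into residue classes modulo $d$, and let $\nu(\xi)$ be the $\ell_p$ norm of the Euclidean lengths of these $d$ subvectors.

**Lemma 5.2** *For $\xi\in\mathbb R^n$, we have $|\xi|^2\le3n^\alpha[\xi]^2$ and $\nu(\xi)\le3(J+1)[\xi]$.*

*Proof* The first bound is Lemma 2.2(c) with $j=n$, because $|\xi-S^n\xi|^2=2|\xi|^2$.

Let $E_j$ average over consecutive intervals of length $2^j$. Writing the variance on each interval as a sum over pairs and using Lemma 2.2(c), we get
$$|\xi-E_j\xi|^2\le2^{-j}\sum_{1\le i<2^j}|\xi-S^i\xi|^2\le6\cdot2^{j\alpha}[\xi]^2.$$
If $\zeta=E_j\zeta$ and $j\le J$, the $d$ subvectors of $\zeta$ coincide in groups of $2^j$. Hence $\nu(\zeta)\le2^{-j\gamma/2}|\zeta|$. Since $\alpha\le\gamma$, it follows that
$$\nu(E_j\xi-E_{j+1}\xi)\le2^{-j\gamma/2}|\xi-E_{j+1}\xi|\le3[\xi]\qquad(0\le j<J).$$
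By (15) and the first bound, $\nu(E_J\xi)\le d^{-\gamma/2}|\xi|\le\sqrt3\,[\xi]$. These $J+1$ vectors add up to $\xi$. □

**Lemma 5.3** *Let $a=63\,n^{1-\alpha}$. The zero-chain $H=aG+\Phi$ on $\mathbb R^n$ has a zero $\xi^*$ with $\xi_n^*\ge1$ and $|\xi^*|\le189\,n$.*

*Proof* A zero exists because $H$ is continuous and strongly monotone. Since $b=4\cdot\mathbf 1_n+\frac1n\sum_{k<n}\mathbf 1_k$, Lemma 2.2(d) gives $[b]^2\le125\,n^{1-\alpha}\le2a$. By Lemmas 5.1 and 2.2(a),
$$a(2-\xi_n^*)\le\langle\Phi\xi^*,b-\xi^*\rangle\le\sqrt2\,[\xi^*][b]-[\xi^*]^2\le\tfrac12[b]^2\le a.$$
Thus $\xi_n^*\ge1$. Moreover, $[\xi^*]^2=-a\langle G(\xi^*),\xi^*\rangle\le a|\xi^*|$, so Lemma 5.2 gives $|\xi^*|\le3n^\alpha a=189\,n$. □

**Theorem 5.1** *There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$:*

*(a) if $2\le p\le\infty$, then*
$$c\,\frac{\kappa^{\min\{p/2,2\}}}{\log^9\kappa}\le\sup_{d,m}\mathcal N\big(\ell_p^d(\ell_2^m),\kappa,1/2\big)\le C\kappa^{\min\{p/2,2\}}\log\kappa;$$

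*(b) if $2\le p\le3$, then*
$$c\,\frac{\kappa^{p/2}}{\log^9\kappa}\le\sup_d\mathcal N\big(\ell_p^d,\kappa,1/2\big)\le C\kappa^{p/2}\log\kappa.$$

*Proof* The upper bounds follow from Proposition 5.1 and Theorem 3.1(b). For the lower bounds, we apply Lemma 2.1 to a fixed positive multiple of
$$F_U(x)=\theta\,UH(U^*x)+x-UU^*x,$$
with $H$ from Lemma 5.3. In each case we choose $X$, $\theta\in\,]0,1]$ and admissible vectors $u_k$ so that
$$\|U\xi\|^2\le\theta\,\nu(\xi)^2,\qquad\theta\|U^*x\|_\infty^2\le2\|x\|^2,\qquad\|x\|^2\le|x|^2\le2n^{1-\alpha}\|x\|^2. \tag{16}$$

For (a), take $X=\ell_p^d(\ell_2^{2n})$ and $\theta=1$. Choose $u_k$ in the block numbered $k$ modulo $d$. This is possible because there are at most $2n-1$ orthogonality conditions. Then $\|U\xi\|=\nu(\xi)$ and $\|U^*x\|_\infty\le\|x\|$. The last part of (16) follows from $|x|^2\le d^\gamma\|x\|^2$, (15) and $\alpha\le1/2$.

For (b), we have $d=n$ and $\alpha=\gamma\le1/3$. Take $X=\ell_p^{2n^2}$, split into $n$ blocks of length $2n$, and $\theta=n^{-\alpha}$. In block $k$, intersect the cube $[-1,1]^{2n}$ with the orthogonal complement of $z_1,\dots,z_k$. An extreme point of this polytope has at least $2n-k\ge n$ coordinates equal to $\pm1$. Let $u_k$ be its Euclidean normalization. Then $\|u_k\|_\infty\le n^{-1/2}$, so $\|u_k\|_p\le n^{-\alpha/2}$, which gives the first part of (16). Hölder's inequality gives
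$$\|U^*x\|_\infty^2\le(2n)^\alpha\|x\|^2,\qquad|x|^2\le(2n^2)^\alpha\|x\|^2.$$
The other two parts follow, since $2\alpha\le1-\alpha$.

The rest of the proof is common to both cases. For $h\in X$, put $\xi=U^*h$ and $w=h-U\xi$. As $G$ is monotone,
$$\langle F_U(x+h)-F_U(x),h\rangle\ge\theta[\xi]^2+|w|^2\ge\frac{\|h\|^2}{9(J+1)^2+1}.$$
The last step uses $\|h\|\le3(J+1)\sqrt\theta\,[\xi]+|w|$, which follows from (16) and Lemma 5.2. By (16) and Lemmas 5.1 and 2.2(a),
$$|\langle F_U(x+h)-F_U(x),h'\rangle|\le\big(90\,a\log^2n+2\sqrt2\,n^{1-\alpha}\big)\|h\|\|h'\|.$$
Hence there is an absolute constant $C_1$ such that $(9(J+1)^2+1)F_U\in\mathcal F(X,\kappa)$ whenever
$$C_1n^{1-\alpha}\log^4n\le\kappa. \tag{17}$$

For a method with $N<n$ evaluations, (5) and Lemma 5.3 give $|z_{N+1}-x^*|\ge1$. By (16), $\|z_{N+1}-x^*\|\ge(2n)^{-1/2}$ and $\|x^*\|\le189\,n$. Thus $\mathcal N(X,\kappa,1/(300n^2))\ge n$, and (3) yields
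$$\mathcal N(X,\kappa,1/2)\ge\frac n{\lceil\log_2(300n^2)\rceil}.$$
Take the largest power of two $n$ satisfying (17). For large $\kappa$ we have $4\le n\le\kappa^2$, and $n$ is at least an absolute constant times $(\kappa/\log^4\kappa)^{1/(1-\alpha)}$. Since $1/(1-\alpha)\le2$, the lower bounds follow. □

Some restriction on $p$ in (b) is necessary. The space $\ell_\infty^d$ is at Banach–Mazur distance $\sqrt d$ from Euclidean space, so Proposition 2.1 forces $d\le\kappa$ when the class is nonempty. In any $d$-dimensional space, the method of centers of gravity [9] needs only $O(d\log(\kappa/\varepsilon))$ evaluations.

To see this, start from the ball of radius $2\|F(0)\|_*\le2\kappa\|x^*\|$ about the origin, and cut by $\langle F(z),x-z\rangle\le0$ at each query $z$. While $\|F(z)\|_*>\varepsilon\|x^*\|$, these cuts keep the ball of radius $\varepsilon\|x^*\|/\kappa^2$ about $x^*$, by (1). Each cut removes a fixed fraction of the volume. After $O(d\log(\kappa/\varepsilon))$ cuts, the query with the smallest residual therefore has the required accuracy. Hence the exponent of $\kappa$ is at most 1 for $\ell_\infty$, whereas it is $3/2$ for $\ell_3$ and 2 for $\ell_\infty(\ell_2)$.

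## 6 Conclusions

The linear dependence on $L/\eta$ proved in [1, 2] relies on the geometry of the space. Over all Banach spaces, the deterministic complexity of strongly monotone Lipschitz equations is of order $(L/\eta)^2\log(1/\varepsilon)$. More precisely, over $\Delta$-Hilbertian spaces with $\Delta\le L/\eta$, the worst case exceeds the Hilbert space bound by a factor of order $\Delta$. An averaged form of the method of [2] attains this order. The quadratic dependence already appears, up to logarithms, in $\ell_p(\ell_2)$ for $p\ge4$.

Three questions are not settled here: whether the lower bounds hold for randomized methods, what the exact logarithmic factors in Theorem 5.1 are, and what the exponent is for $\ell_p$ with $3<p<\infty$.
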